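\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EH}{\mathbb E_{\mathrm{Haar}}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The memory cost of post-hoc orthogonalization:\\ nearly tight one-pass bounds for uncertainty scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
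Sketched Lanczos compresses $k$ vectors as they are generated and orthogonalizes them afterwards, using memory quadratic in $k$. We determine how far this can be lowered by any algorithm that sees each vector once and then estimates the squared distance from a unit query to their span. For additive error $1/5$ and worst-case inputs of condition number $O(\log k)$, the pass needs $\Omega(k^2/\log^2k)$ bits. For a fixed error $\eps$ and a fixed loss of orthogonality $\norm{V^\top V-I}_2\le\omega<1$, the optimal memory is $k^{2-1/r}$, up to logarithmic terms, whenever $T_{r-1}(1/\omega)<(2\eps)^{-1/2}<T_r(1/\omega)$. Here $T_r$ is the Chebyshev polynomial. The same staircase of exponents holds for every continuous spectral score on a known compact spectral set, with steps located by best polynomial approximation. Our main tool is an $\Omega(n^{2-1/r})$ one-way communication bound for following a vector through interleaved $n\times n$ rotations, $r$ of which belong to the sender.
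\end{abstract}

\section{Introduction}

Curvature-based uncertainty scores ask how far the gradient at a test point lies from a subspace determined by the training data \citep{madras}. For a model with $p$ parameters, a basis of a $k$-dimensional subspace takes $pk$ numbers, which is often too many.

\citet{miani} avoid this cost with \textsc{Sketched Lanczos}. The low-memory Lanczos recurrence emits the columns of a matrix $V\in\R^{p\times k}$ one at a time, and rounding errors spoil their orthogonality. Each column is sketched on arrival, and the sketches are orthogonalized at the end. For every full-rank $V$, this \emph{post-hoc orthogonalization} gives the score to error $\eps$ from about $k^2\eps^{-2}$ numbers.

The dependence on $p$ becomes logarithmic, but the dependence on $k$ becomes quadratic. It is not obvious that it should. Only one number is requested, and for orthonormal columns a sketch of size linear in $k$ provides it. The extra factor of $k$ pays for the inner products between columns that are never in memory together.

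\textbf{In this work} we find the cost of those inner products. We allow any randomized algorithm that reads the columns once, whether or not it is a linear sketch, and we count the bits that it carries from one column to the next. We prove two results for worst-case inputs.

(1) \emph{The quadratic cost is necessary up to logarithms.} Error $1/5$ requires $\Omega(k^2/\log^2k)$ bits, even if $V$ has condition number $O(\log k)$ (Corollary~\ref{cor:quadratic}).

(2) \emph{For better conditioned inputs the exponent of $k$ is a staircase.} Fix the error $\eps$ and a bound $\norm{V^\top V-I}_2\le\omega<1$. As $\eps$ decreases from $1/2$, the optimal exponent takes the values $1,\frac32,\frac53,\frac74,\dots$, and we locate every jump exactly (Corollary~\ref{cor:posthoc} and Table~\ref{tab:steps}). For instance, nearly linear memory suffices if $\eps>\omega^2/2$, while $\Omega(k^{3/2})$ bits are needed if $\eps<\omega^2/2$.

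Both follow from Theorem~\ref{thm:main}, which treats all scores of the form $x^\top f(VV^\top)x$ with $f$ continuous on a known compact spectral set. It also covers the Laplace predictive variance computed in one pass over the training gradients.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
Memory & Range of $\eps$ & Range for $\omega=1/2$\\
\midrule
$k$ & $\left(\frac{\omega^2}{2},\ \frac12\right)$ & $\left(\frac18,\ \frac12\right)$\\[5pt]
$k^{3/2}$ & $\left(\frac{\omega^4}{2(2-\omega^2)^2},\ \frac{\omega^2}{2}\right)$ & $\left(\frac1{98},\ \frac18\right)$\\[5pt]
$k^{5/3}$ & $\left(\frac{\omega^6}{2(4-3\omega^2)^2},\ \frac{\omega^4}{2(2-\omega^2)^2}\right)$ & $\left(\frac1{1352},\ \frac1{98}\right)$\\
\bottomrule
\end{tabular}
\caption{The first three steps. Memory is the optimal number of bits in one pass, up to logarithmic terms, for fixed $\eps$ and $\omega$.}
\label{tab:steps}
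\end{table}

\section{Background}

\subsection{Uncertainty scores}

Let $V$ have columns $v_1,v_2,\ldots\in\R^p$, and put $G=VV^\top=\sum_iv_iv_i^\top$. Fix a compact set $\Sigma\subset[0,\infty)$ containing $0$ and a continuous function $f:\Sigma\to\R$. If the eigenvalues of $G$ lie in $\Sigma$, the \emph{score} of a query $x$ is
\[
x^\top f(G)\,x .
\]
The two scores discussed by \citet{miani} have this form.

\paragraph{The projection score.} Suppose $\norm{V^\top V-I}_2\le\omega<1$, and let $U$ be an orthonormal basis of the range of $V$. Take $\Sigma=\{0\}\cup[1-\omega,1+\omega]$, with $f(0)=1$ and $f=0$ on the interval. The score is $\norm x_2^2-\norm{U^\top x}_2^2$, which is what post-hoc orthogonalization estimates.

\paragraph{The Laplace score.} Suppose the $v_i$ are training gradients, so that $G$ is an empirical Fisher matrix, and $\norm G_2\le1$. Take $\Sigma=[0,1]$ and $f(\lambda)=\alpha/(\lambda+\alpha)$. For a unit query, the score is the ratio of predictive variance to prior variance under prior precision $\alpha$.

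\subsection{One-pass summaries}

\begin{definition}[One-pass summary]\label{def:summary}
Let $p\ge k$. A \emph{one-pass summary} with memory $M$ reads at most $k$ vectors of $\R^p$, with the promise that the eigenvalues of $G$ lie in $\Sigma$. It keeps a state of $M$ bits. The new state is any measurable function of the old state, the current vector, its index and a random string that is stored for free. After the stream, it receives a unit vector $x$ and computes an estimate from the state, $x$ and the random string. It has \emph{error} $\eps$ if, for each fixed stream and query, the estimate is within $\eps$ of $x^\top f(G)x$ with probability at least $2/3$.
\end{definition}

The guarantee concerns one query at a time, as does the lemma ``Orthogonalizing the sketch'' of \citet{miani}. Their state is the sketched matrix $SV$. Scratch space used while processing a single vector is not counted, which only strengthens a lower bound.

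\subsection{Polynomial approximation}

The steps of the staircase are given by the numbers
\[
E_d=\min_{\deg P\le d}\ \max_{\lambda\in\Sigma}|f(\lambda)-P(\lambda)| ,
\]
which are nonincreasing and tend to zero. We use their classical characterization.

\begin{theorem}[Alternation; {\citealp[Chapter 3]{cheney}}]\label{thm:alt}
Let $P$ have degree at most $d$, and let $E=\max_\Sigma|f-P|>0$. Then $E=E_d$ if and only if $f-P$ takes the values $\pm E$ with alternating signs at some $d+2$ increasing points of $\Sigma$.
\end{theorem}

\section{Method}

\begin{theorem}[Memory of a spectral score]\label{thm:main}
Let $f$ and $\Sigma$ be as above, and let $r\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $\eps<E_{2r-2}$ and $p\ge k\ge Cr^3$, every one-pass summary with error $\eps$ has memory at least $c\,k^{2-1/r}/r^2$. The constants $c,C>0$ are absolute. The bound holds even if the streamed vectors are promised to be linearly independent.
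\item[(ii)] If $\eps>E_{2r}$, then for all large $k$ there is a one-pass summary with error $\eps$ and memory $O(k^{2-1/r}\log k+\log p)$, including its random string. The constants depend on $f,\Sigma,\eps$ and $r$.
\end{enumerate}
\end{theorem}

Thus the exponent of $k$ is $2-1/r$ whenever $E_{2r}<\eps<E_{2r-2}$. We prove (i) in Section~\ref{sec:lower} and (ii) in Section~\ref{sec:upper}, with supporting proofs in the appendices.

\subsection{A hard stream}\label{sec:lower}

A small example shows the mechanism. Consider the unit vectors
\[
v_1=(\sqrt{1-\omega^2},\,\omega,\,0,\,0),\qquad v_2=\tfrac1{\sqrt2}(0,1,1,0),\qquad v_3=(0,\,0,\,\omega,\,\sqrt{1-\omega^2}).
\]
They satisfy $\norm{V^\top V-I}_2=\omega$. The query $(e_1+e_4)/\sqrt2$ has projection score $0$, and $(e_1-e_4)/\sqrt2$ has score $\omega^2$. To separate the two, an algorithm must relate the first coordinate to the fourth through all three vectors.

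Now replace each coordinate by a copy of $\R^n$, and replace $v_j$ by $n$ vectors that link copy $j$ to copy $j+1$ through a rotation. Stream the first and third links before the second. The algorithm must then compress two rotations without knowing how they will be joined. Longer chains lead to the following problem.

\begin{definition}[Rotation chain]
Alice holds $n\times n$ orthogonal matrices $A_1,\dots,A_r$. Bob holds orthogonal matrices $B_1,\dots,B_{r-1}$ and unit vectors $u,w$. They are promised that
\[
w=\sigma\,A_rB_{r-1}A_{r-1}\cdots B_1A_1u\qquad\text{for some }\sigma\in\{-1,1\}.
\]
Alice sends one message, and Bob must output $\sigma$.
\end{definition}

The next theorem is the core of the paper (proof in Appendix~\ref{app:chain}).

\begin{theorem}[Following a rotation chain]\label{thm:chain}
There are absolute constants $c_0>0$ and $n_0\ge1$ such that, for $n\ge\max\{n_0,r^2\}$, every public-coin protocol that solves the rotation chain with probability $2/3$ needs a message of $c_0n^{2-1/r}$ bits.
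\end{theorem}

The exponent has a simple explanation. With $m$ bits, Alice can describe about a fraction $m/n^2$ of each of her matrices. Bob's random rotations prevent her from aligning the described parts. He therefore predicts a fraction $(m/n^2)^r$ of the squared length of the final vector, and he needs a fraction $1/n$ to detect a correlation with $w$. The proof shows that no other message does better, by bounding every spherical harmonic of the conditional law of the final vector.

It remains to choose the weights on the links. Exact Lanczos, run on the alternation points of $f$, gives the best ones (proof in Appendix~\ref{app:tri}).

\begin{lemma}[An extremal tridiagonal matrix]\label{lem:tri}
Let $N\ge2$ and $E_{N-2}>0$. There is an $N\times N$ matrix
\[
H=\sum_{j=1}^{N-1}(a_je_j+b_je_{j+1})(a_je_j+b_je_{j+1})^\top+a_N^2e_Ne_N^\top,
\]
with $a_1,\dots,a_{N-1}>0$, whose eigenvalues lie in $\Sigma$ and for which $|f(H)_{1N}|=E_{N-2}$.
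\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $N=2r$ and $n=\lfloor k/N\rfloor\ge k/(4r)$. With $C=4n_0$ we have $n\ge\max\{n_0,r^2\}$. Take $H$ from Lemma~\ref{lem:tri}. We work in $\R^N\otimes\R^n$ and pad with zero coordinates to reach dimension $p$, which is allowed because $0\in\Sigma$.

Given a rotation chain, let $(O_1,\dots,O_{N-1})=(A_1,B_1,A_2,\dots,B_{r-1},A_r)$. Define blocks of $n$ columns by
\[
V_j=a_j\,e_j\otimes I_n+b_j\,e_{j+1}\otimes O_j\quad(j<N),\qquad V_N=a_N\,e_N\otimes I_n,
\]
omitting $V_N$ if $a_N=0$. There are at most $k$ columns. They are independent, since the blocks form a block lower bidiagonal matrix with invertible diagonal blocks.

Alice streams the blocks with odd $j$ and sends the state to Bob. He streams the blocks with even $j$ and asks the unit query
\[
x=(e_1\otimes u+e_N\otimes w)/\sqrt2 .
\]

To compute its score, let $W_1=I_n$, $W_{j+1}=O_jW_j$ and $W=\diag(W_1,\dots,W_N)$. Then $V_jW_j=W\bigl((a_je_j+b_je_{j+1})\otimes I_n\bigr)$ for $j<N$, and $V_NW_N=W(a_Ne_N\otimes I_n)$. Hence
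\[
G=W(H\otimes I_n)W^\top ,
\]
so the promise on the eigenvalues holds. Since $w=\sigma W_Nu$, we have $W^\top x=\frac1{\sqrt2}(e_1+\sigma e_N)\otimes u$. Therefore
\[
x^\top f(G)x=\tfrac12\bigl(f(H)_{11}+f(H)_{NN}\bigr)+\sigma f(H)_{1N}.
\]
The two possible values are known to Bob and differ by $2E_{2r-2}>2\eps$, so an accurate estimate reveals $\sigma$. Theorem~\ref{thm:chain} gives $M\ge c_0n^{2-1/r}\ge c_0k^{2-1/r}/(16r^2)$.
\end{proof}

The bound already holds for $p=k$. For fixed $r\ge2$, it therefore survives granting the algorithm a constant number of free length-$p$ vectors with $O(\log p)$-bit entries, such as those kept by the Lanczos recurrence.

\subsection{A matching sketch}\label{sec:upper}

The matching algorithm does not orthogonalize. It replaces $f$ by its best approximation $P(\lambda)=\sum_{d=0}^{2r}\gamma_d\lambda^d$ and estimates each moment $x^\top G^dx$ by placing independent sketches between the factors. This is the estimator that \citet{lnw} use for traces of powers, except that our sketches alternate between two sizes.

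We use CountSketch \citep{countsketch}. This is an $s\times p$ matrix whose column $a$ is $\xi(a)e_{h(a)}$. The signs $\xi(a)$ are uniform and $4$-wise independent, the rows $h(a)$ are uniform and pairwise independent, and $\xi$ is independent of $h$. If $s=O(p)$ is a power of two, it is specified by $O(\log p)$ bits.

\begin{algorithm}[ht]
\caption{Alternating sketch (one copy)}
\label{alg:alt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stream length bound $k$ and coefficients $\gamma_0,\dots,\gamma_{2r}$.
\STATE For $0\le j\le2r$, let $s_j$ be $k$ if $j$ is even and $k^{1-1/r}$ if $j$ is odd, rounded up to a power of two.
\STATE Draw independent CountSketches $S_j\in\R^{s_j\times p}$. Set $Y_1,\dots,Y_{2r}$ to zero.
\FOR{each streamed vector $v$}
\STATE $Y_j\leftarrow Y_j+(S_{j-1}v)(S_jv)^\top$ for $j=1,\dots,2r$
\ENDFOR
\STATE On query $x$, let $Z_d=(S_0x)^\top Y_1\cdots Y_d\,(S_dx)$ and return $\gamma_0\norm x_2^2+\sum_{d=1}^{2r}\gamma_dZ_d$.
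\end{algorithmic}
\end{algorithm}

The sizes are just large enough to keep the variance bounded (proof in Appendix~\ref{app:var}).

\begin{lemma}[Sketching the moments]\label{lem:var}
Let $G$ have rank at most $k$ and $\norm G_2\le\Lambda$. For a unit vector $x$ and $1\le d\le2r$,
\[
\E Z_d=x^\top G^dx,\qquad \E Z_d^2\le3^{d+1}\Lambda^{2d}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\Lambda=\max\Sigma$ and $\eta=\eps-E_{2r}>0$. The output of Algorithm~\ref{alg:alt} has mean $x^\top P(G)x$, which is within $E_{2r}$ of the score. Its variance is bounded independently of $k$ and $p$. By Chebyshev's inequality, the average of a constant number of copies is within $\eta/2$ of its mean with probability $0.9$.

Each $Y_j$ has at most $4k^{2-1/r}$ entries, so it remains to bound their precision. We have $\E\norm{S_jv_i}_2^2=\norm{v_i}_2^2\le\Lambda$. By Markov's inequality, all the vectors $S_jv_i$ and $S_jx$ have norm at most $k$, except with probability $O(1/k)$. The algorithm may fail outside this event. On it, $\norm{Y_j}_2\le k^3$ throughout the pass.

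Round each entry of each update to a multiple of $k^{-6r-3}$. An entry of $Y_j$ then takes $O(\log k)$ bits. The rounding changes $Y_j$ by at most $2k^{-6r-1}$ in Frobenius norm. It thus changes $Z_d$ by $O(k^2\cdot k^{3(d-1)}\cdot k^{-6r-1})=O(k^{-2})$. For large $k$, the output changes by less than $\eta/2$.
\end{proof}

\paragraph{Jacobian queries.} For a Jacobian $J$, apply the estimator to each row and add the results. Biases and standard deviations obey the triangle inequality, so the same summary estimates $\tr(Jf(G)J^\top)$ to within $\eps\norm J_F^2$. The memory does not depend on the number of rows.

\paragraph{Running time.} For fixed $f,\Sigma,\eps,r$, an update or a vector query takes $O(p+k^{2-1/r})$ arithmetic and hash operations.

\section{Related work}

\paragraph{Sketches of subspaces and quadratic forms.} Orthogonalizing a sketched basis is analyzed by \citet{balabanov} and applied to uncertainty by \citet{miani}. \citet{hu} determine the sketch dimension for regularized inverse Fisher forms, with a lower bound for Gaussian projections. When a positive semidefinite matrix is available at once, its quadratic form has a nearly linear-size sketch for one query, and needs quadratic size for all queries \citep{andoni}. The subspace sketch lower bounds of \citet{yasuda} show the same split between linear and quadratic. Our bounds are superlinear for one query, because the matrix arrives in pieces.

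\paragraph{Quadratic streaming bounds.} Quadratic memory is necessary for deciding rank \citep{clarkson}, and for tasks that output a whole vector, such as an approximate null vector \citep{dagan}. These results do not address one scalar, at constant error, for a well-conditioned input. Theorem~\ref{thm:main}(ii) shows that no quadratic bound holds in that case.

\paragraph{Spectral sums.} The closest results concern Schatten norms. For even $q\ge4$, linear sketches for the Schatten $q$-norm of an $n\times n$ matrix have optimal dimension $n^{2-4/q}$ \citep{lnw,lwtight}. The bit lower bounds for general streaming algorithms of \citet{lwstream} and \citet{braverman} are at most linear in $n$. Their main source is Boolean hidden hypermatching, whose complexity is $n^{1-1/r}$ \citep{gavinsky,verbin}. The rotation chain is a dense analogue of that problem and is harder by a factor of $n$. To our knowledge, neither Theorem~\ref{thm:chain} for general $r$ nor the classification in Theorem~\ref{thm:main} was known.

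\paragraph{Origins of the tools.} Bounding a distance from uniformity by character ratios goes back to \citet{diaconis}. \citet{klartag} use spherical harmonics for a communication lower bound, and \citet{gowers} study interleaved products in finite groups. The double use of convexity in Lemma~\ref{lem:trace} is the counting argument of \citet{kst}. The matrix in Lemma~\ref{lem:tri} is the persymmetric Jacobi matrix with a given spectrum \citep{deboor}. \citet{montanaro} use such tridiagonal matrices to turn approximation degree into query lower bounds, and we claim no novelty for that lemma. \citet{derezinski} relate approximation degree to the number of matrix-vector products.

\section{Applications}

\paragraph{Post-hoc orthogonalization.} For the projection score the steps have a closed form. Recall that $T_r(\cosh\theta)=\cosh(r\theta)$.

\begin{corollary}\label{cor:posthoc}
Fix $0<\omega<1$, an integer $r\ge1$ and an error
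\[
\frac1{2\,T_r(1/\omega)^2}<\eps<\frac1{2\,T_{r-1}(1/\omega)^2}.
\]
Over streams with $\norm{V^\top V-I}_2\le\omega$, the least memory of a one-pass summary for the projection score with error $\eps$ is $\Omega(k^{2-1/r})$ and $O(k^{2-1/r}\log k+\log p)$.
\end{corollary}

\begin{proof}
Let $P(\lambda)=T_d((1-\lambda)/\omega)/(1+T_d(1/\omega))$. On $\Sigma$, the difference $f-P$ has maximum modulus $1/(1+T_d(1/\omega))$. It attains this with alternating signs at $0$ and at $d+1$ points of $[1-\omega,1+\omega]$. Theorem~\ref{thm:alt} and the identity $1+T_{2r}=2T_r^2$ give $E_{2r}=1/(2T_r(1/\omega)^2)$.

The condition $\norm{V^\top V-I}_2\le\omega$ says exactly that the columns are independent and the eigenvalues of $G$ lie in $\Sigma$. Both parts of Theorem~\ref{thm:main} therefore apply.
\end{proof}

The constants in the lower bound are absolute, so $r$ may grow with $k$.

\begin{corollary}\label{cor:quadratic}
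A one-pass summary that estimates the projection score with error $1/5$, for every $V$ of full column rank and condition number at most $2\log_2k+3$, needs $\Omega(k^2/\log^2k)$ bits.
\end{corollary}

\begin{proof}
Take $r=\lceil\log_2k\rceil$ and $\omega=1/\cosh(1/r)$. Then $E_{2r-2}>1/(2\cosh^21)>1/5$. The admissible streams with independent columns have condition number at most
\[
\sqrt{\frac{1+\omega}{1-\omega}}=\coth\frac1{2r}\le2r+1\le2\log_2k+3 .
\]
Apply Theorem~\ref{thm:main}(i) and use $k^{1/r}\le2$.
\end{proof}

At constant error, the sketch of \citet{miani} has $O(k^2\log p\log k)$ entries. With words of logarithmic length, no one-pass method with the same guarantee can improve this by more than logarithmic factors.

\paragraph{Laplace variance.} A formula of Chebyshev states that, for $a>1$, the best error of degree $d$ for $1/(a-y)$ on $[-1,1]$ is $(a-\sqrt{a^2-1})^d/(a^2-1)$ \citep{achieser}. Substituting $y=1-2\lambda$ and $a=1+2\alpha$ gives, for the Laplace score,
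\[
E_{2r}=\frac{(\sqrt{1+\alpha}-\sqrt\alpha)^{4r}}{2(1+\alpha)} .
\]
Fix $\alpha>0$ and $E_{2r}<\eps<E_{2r-2}$. By Theorem~\ref{thm:main}, summarizing $k$ gradients with $\norm G_2\le1$ in one pass takes $k^{2-1/r}$ bits, up to logarithmic terms.

\section{Conclusion}

Postponing orthogonalization has a cost that no choice of one-pass sketch removes. In the worst case it is nearly quadratic in the rank once the condition number is logarithmic. For fixed conditioning and error, its exponent is determined by the least even degree of a polynomial that approximates the score.

\paragraph{Limitations.} The lower bounds concern the memory held during a single pass. They do not cover algorithms that regenerate the vectors, and they do not prevent compressing the summary after the pass. The hard streams are worst-case inputs to the orthogonalization step, and we do not claim that floating-point Lanczos produces them. We do not settle the boundary values $\eps=E_{2r}$ or the dependence on $\eps$ within a step. Our variance bound grows exponentially with $r$, so Algorithm~\ref{alg:alt} establishes the exponent without establishing a practical advantage.

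\begin{thebibliography}{99}\small
\bibitem[Achieser(1956)]{achieser} N.~I. Achieser. \emph{Theory of Approximation}. Ungar, 1956.
\bibitem[Andoni et~al.(2016)]{andoni} A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~P. Woodruff and Q.~Zhang. On sketching quadratic forms. \emph{ITCS}, 2016.
\bibitem[Balabanov and Grigori(2022)]{balabanov} O.~Balabanov and L.~Grigori. Randomized Gram--Schmidt process with application to GMRES. \emph{SIAM J. Sci. Comput.}, 2022.
\bibitem[Braverman et~al.(2018)]{braverman} V.~Braverman, S.~Chestnut, R.~Krauthgamer, Y.~Li, D.~P. Woodruff and L.~Yang. Matrix norms in data streams: faster, multi-pass and row-order. \emph{ICML}, 2018.
\bibitem[Charikar et~al.(2002)]{countsketch} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem[Cheney(1966)]{cheney} E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
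\bibitem[Clarkson and Woodruff(2009)]{clarkson} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. \emph{STOC}, 2009.
\bibitem[Dagan et~al.(2019)]{dagan} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem[de~Boor and Golub(1978)]{deboor} C.~de~Boor and G.~H. Golub. The numerically stable reconstruction of a Jacobi matrix from spectral data. \emph{Linear Algebra Appl.}, 1978.
\bibitem[Derezi\'nski et~al.(2026)]{derezinski} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Diaconis and Shahshahani(1981)]{diaconis} P.~Diaconis and M.~Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete}, 1981.
\bibitem[Gavinsky et~al.(2007)]{gavinsky} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and R.~de~Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. \emph{STOC}, 2007.
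\bibitem[Goodman and Wallach(2009)]{goodman} R.~Goodman and N.~R. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem[Gowers and Viola(2015)]{gowers} W.~T. Gowers and E.~Viola. The communication complexity of interleaved group products. \emph{STOC}, 2015.
\bibitem[Hu et~al.(2026)]{hu} P.~Hu, Y.~Hu, J.~W. Ma and H.~Zhao. A unified theory of random projection for influence functions. arXiv:2602.10449, 2026.
\bibitem[Klartag and Regev(2011)]{klartag} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem[K\H{o}v\'ari et~al.(1954)]{kst} T.~K\H{o}v\'ari, V.~T. S\'os and P.~Tur\'an. On a problem of K.~Zarankiewicz. \emph{Colloq. Math.}, 1954.
\bibitem[Kremer et~al.(1999)]{knr} I.~Kremer, N.~Nisan and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
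\bibitem[Li et~al.(2014)]{lnw} Y.~Li, H.~L. Nguyen and D.~P. Woodruff. On sketching matrix norms and the top singular vector. \emph{SODA}, 2014.
\bibitem[Li and Woodruff(2016a)]{lwstream} Y.~Li and D.~P. Woodruff. On approximating functions of the singular values in a stream. \emph{STOC}, 2016.
\bibitem[Li and Woodruff(2016b)]{lwtight} Y.~Li and D.~P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. \emph{APPROX/RANDOM}, 2016.
\bibitem[Madras et~al.(2020)]{madras} D.~Madras, J.~Atwood and A.~D'Amour. Detecting extrapolation with local ensembles. \emph{ICLR}, 2020.
\bibitem[Meckes(2019)]{meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Miani et~al.(2024)]{miani} M.~Miani, L.~Beretta and S.~Hauberg. Sketched Lanczos uncertainty score: a low-memory summary of the Fisher information. \emph{NeurIPS}, 2024. arXiv:2409.15008.
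\bibitem[Montanaro and Shao(2024)]{montanaro} A.~Montanaro and C.~Shao. Quantum and classical query complexities of functions of matrices. \emph{STOC}, 2024.
\bibitem[Verbin and Yu(2011)]{verbin} E.~Verbin and W.~Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. \emph{SODA}, 2011.
\bibitem[Woodruff and Yasuda(2022)]{yasuda} D.~P. Woodruff and T.~Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790, 2022.
\end{thebibliography}

\appendix

\section{The rotation chain}\label{app:chain}

Throughout, $n\ge3$. We write $\EH$ for expectation under Haar measure on $\SO(n)$, and $\norm X_{L^s}=(\E|X|^s)^{1/s}$. A random rotation is \emph{$m$-dense} if its density with respect to Haar measure is at most $e^m$. If $A,A'$ are independent and $m$-dense, then $A^\top A'$ is $m$-dense, as one sees by conditioning on $A$.

\subsection{Two standard facts}

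\paragraph{Concentration.} There is an absolute constant $K\ge1$ with the following property \citep[Chapter 5]{meckes}. If $F:\SO(n)\to\R$ is $b$-Lipschitz in the Frobenius norm, then for all real $s$,
\begin{equation}\label{eq:conc}
\EH\,e^{s(F-\EH F)}\le e^{Ks^2b^2/(2n)} .
\end{equation}

\paragraph{Spherical harmonics.} The space $L^2(S^{n-1})$, with the uniform probability measure, is the orthogonal sum of the spaces $\mathcal H_\ell$ of harmonic homogeneous polynomials of degree $\ell\ge0$. These are pairwise inequivalent, absolutely irreducible representations of $\SO(n)$. The homogeneous polynomials of degree $\ell$ form the direct sum of $\mathcal H_\ell$ and $\norm y_2^2$ times those of degree $\ell-2$ \citep[Chapter 5]{goodman}. Consequently the characters $\chi_\ell$, which are real and orthonormal, satisfy
\begin{equation}\label{eq:gen}
\Phi_z(O):=\sum_{\ell\ge0}\chi_\ell(O)z^\ell=\frac{1-z^2}{\det(I-zO)},\qquad|z|<1 .
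\end{equation}
For $\ell\ge1$ the dimension is $D_\ell=\binom{n+\ell-2}{\ell}+\binom{n+\ell-3}{\ell-1}$. From $D_1=n$ and $\binom ab\ge(a/b)^b$ we get
\begin{equation}\label{eq:dim}
D_\ell\ge(n/\ell)^\ell,\qquad D_\ell\ge(1+\ell/n)^{n-2}.
\end{equation}

\subsection{Characters of a product of dense rotations}

A single $m$-dense rotation can have trace of order $\sqrt m$ when $m\le n^2$. For a product of two independent ones, the trace is only of order $1+m/n$. This gain is what gives the sharp exponent.

\begin{lemma}[The trace]\label{lem:trace}
Let $A,A'$ be independent and $m$-dense, and put $K_1=8K^2$. For all real $s$,
\[
\E\,e^{s\tr(A^\top A')}\le\exp\bigl(K_1(|s|m/n+s^2)\bigr).
\]
\end{lemma}

\begin{proof}
If $|s|>n/(2K)$, then $|s\tr(A^\top A')|\le|s|n\le2Ks^2$. Assume $0<|s|\le n/(2K)$, and let
\[
L=\Bigl\lfloor\frac n{2K|s|}\Bigr\rfloor\ge\max\Bigl\{1,\frac n{4K|s|}\Bigr\}.
\]
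Take independent copies $A_1,\dots,A_L$ of $A$ and $A'_1,\dots,A'_L$ of $A'$. For any function $g\ge0$, two applications of Jensen's inequality give
\[
\bigl(\E g(A,A')\bigr)^{L^2}\le\Bigl(\E\prod_ig(A_i,A')\Bigr)^{L}\le\E\prod_{i,j}g(A_i,A'_j).
\]
Apply this to $g=e^{s\tr(A^\top A')}$ and replace the $2L$ laws by Haar measure. With $X=\sum_iA_i$ and $X'=\sum_jA'_j$, we obtain
\[
\bigl(\E e^{s\tr(A^\top A')}\bigr)^{L^2}\le e^{2Lm}\,\EH\,e^{s\tr(X^\top X')}.
\]

A Haar rotation has mean zero. So \eqref{eq:conc} gives $\EH e^{\tr(X^\top Z)}\le e^{KL\norm Z_F^2/(2n)}$ for every fixed matrix $Z$. The right side is the moment generating function of a matrix with independent $\mathcal N(0,KL/n)$ entries. Replacing first $X$ and then $X'$ by such a Gaussian matrix yields
\[
\EH\,e^{s\tr(X^\top X')}\le\bigl(1-s^2K^2L^2/n^2\bigr)^{-n^2/2}\le e^{s^2K^2L^2},
\]
because $s^2K^2L^2/n^2\le1/4$. Taking the $L^2$-th root bounds the original expectation by $\exp(2m/L+K^2s^2)\le\exp(8K|s|m/n+K^2s^2)$.
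\end{proof}

The generating function transfers this gain to all characters.

\begin{lemma}[Low degrees]\label{lem:low}
Let $A,A'$ be independent and $m$-dense, and let $1\le r\le\sqrt m$. With $K_2=2e^{3K_1}$, every $\ell\ge1$ satisfies
\[
\norm{\chi_\ell(A^\top A')}_{L^r}\le(K_2\mu_\ell)^\ell,\qquad \mu_\ell=\max\Bigl\{\frac m{n\ell},\ \frac{m^{1/4}}{\sqrt\ell},\ 1\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix a complex $z$ with $|z|=\rho\in(0,1/2]$. By \eqref{eq:gen},
\[
\log|\Phi_z(O)|=\re(z)\tr O+F(O),\qquad F(O)=\log|1-z^2|+\sum_{j\ge2}\frac{\re(z^j)}j\tr(O^j).
\]
The map $O\mapsto\tr(O^j)$ is $j\sqrt n$-Lipschitz, so $F$ is $2\rho^2\sqrt n$-Lipschitz. Since $\EH\tr O=0$, Jensen's inequality and orthonormality of the characters give
\[
\EH F=\EH\log|\Phi_z|\le\tfrac12\log\EH|\Phi_z|^2=-\tfrac12\log(1-\rho^2)\le\rho^2 .
\]
Hence \eqref{eq:conc} gives $\EH e^{sF}\le\exp(s\rho^2+2Ks^2\rho^4)$ for $s>0$.

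Now let $O=A^\top A'$, which is $m$-dense, and take $s=\sqrt m/\rho^2\ge2r$. Then
\[
\norm{e^{F(O)}}_{L^{2r}}\le\norm{e^{F(O)}}_{L^s}\le\exp\bigl(m/s+\rho^2+2Ks\rho^4\bigr)\le\exp\bigl(4K\rho^2\sqrt m\bigr).
\]
Lemma~\ref{lem:trace} gives
\[
\norm{e^{\re(z)\tr O}}_{L^{2r}}\le\exp\bigl(K_1(\rho m/n+2r\rho^2)\bigr).
\]
By the Cauchy--Schwarz inequality and $r\le\sqrt m$,
\[
\norm{\Phi_z(O)}_{L^r}\le\exp\bigl(3K_1(\rho m/n+\rho^2\sqrt m)\bigr).
\]
Cauchy's formula on the circle $|z|=\rho$ and Minkowski's inequality bound $\norm{\chi_\ell(O)}_{L^r}$ by $\rho^{-\ell}$ times the right side. Choose $\rho=1/(2\mu_\ell)$. Then $\rho m/n+\rho^2\sqrt m\le\ell/2+\ell/4\le\ell$, and the claim follows.
\end{proof}

For degrees comparable to $n$ or larger, counting invariants is enough.

\begin{lemma}[High degrees]\label{lem:high}
Let $O$ be $m$-dense, and let $q$ be an even integer with $2\le q<n$. Then
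\[
\norm{\chi_\ell(O)}_{L^2}\le e^{m/q}\binom{\ell+q}{q}.
\]
\end{lemma}

\begin{proof}
The number $\EH\chi_\ell^q$ is the dimension of the space of invariant vectors in $\mathcal H_\ell^{\otimes q}$. Such a vector is a rotation-invariant polynomial in $y_1,\dots,y_q\in\R^n$ that is homogeneous of degree $\ell$ in each argument. Any $q$ vectors can be rotated together into $\R^q\times\{0\}$. So the polynomial is determined by its values on arguments in that subspace, and
\[
\EH\chi_\ell^q\le\binom{\ell+q-1}{\ell}^q\le\binom{\ell+q}{q}^q .
\]
Finally, $\norm{\chi_\ell(O)}_{L^2}\le\norm{\chi_\ell(O)}_{L^q}\le(e^m\,\EH\chi_\ell^q)^{1/q}$, since $q$ is even.
\end{proof}

\subsection{The end of the chain is nearly uniform}

\begin{lemma}[Mixing]\label{lem:mix}
There are absolute constants $\delta>0$ and $n_0$ for which the following holds. Let $r\ge2$, $n\ge\max\{n_0,r^2\}$ and $m=\delta^2n^{2-1/r}$. Let $A_1,\dots,A_r$ be $m$-dense, with any joint law. Let $B=(B_0,\dots,B_{r-1})$ consist of independent Haar rotations, independent of the $A_j$. If $\nu_B$ is the law of
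\[
y=A_rB_{r-1}\cdots A_2B_1A_1B_0e_1
\]
given $B$, then the expected total variation distance from $\nu_B$ to the uniform law on $S^{n-1}$ is at most $1/16$.
\end{lemma}

\begin{proof}
Put $\beta=(10K_2)^{-2}\le1/100$. Fix $0<\delta\le\beta$ so small that
\begin{equation}\label{eq:delta}
e^{2\delta}(e/\delta)^{4\delta}\le(1+\beta)^{1/4}.
\end{equation}
We take $n_0\ge\delta^{-4}$, so that $\sqrt m\ge\delta n^{3/4}\ge\sqrt n\ge r$.

\emph{Step 1: the harmonics of $\nu_B$.} Let $\phi_\ell(y)\in\R^{D_\ell}$ list the values at $y$ of an orthonormal basis of $\mathcal H_\ell$. Then $\phi_\ell(Oy)=\pi_\ell(O)\phi_\ell(y)$ for an orthogonal representation $\pi_\ell$ with character $\chi_\ell$, and $\norm{\phi_\ell(y)}_2^2=D_\ell$. Define
\[
\Delta_\ell=\E_B\Bigl\lVert\int\phi_\ell\,d\nu_B\Bigr\rVert_2^2=\E\,\langle\phi_\ell(y),\phi_\ell(y')\rangle ,
\]
where $y'$ is formed from the same $B$ and an independent copy $(A'_1,\dots,A'_r)$ of the whole tuple. By Schur's lemma, for every fixed rotation $O$,
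\[
\E_{B_j}\bigl[\pi_\ell(B_j)^\top\pi_\ell(O)\pi_\ell(B_j)\bigr]=\frac{\chi_\ell(O)}{D_\ell}\,I .
\]
Condition on both tuples and average over $B_{r-1},\dots,B_0$ in this order. Then apply H\"older's inequality. This gives
\begin{equation}\label{eq:level}
\Delta_\ell=D_\ell^{1-r}\,\E\prod_{j=1}^r\chi_\ell(A_j^\top A'_j)\le D_\ell^{1-r}\max_j\E\,|\chi_\ell(A_j^\top A'_j)|^r .
\end{equation}

\emph{Step 2: degrees $1\le\ell\le\beta n$.} By \eqref{eq:level}, \eqref{eq:dim} and Lemma~\ref{lem:low},
\[
\Delta_\ell\le\bigl(K_2\,\mu_\ell\,(\ell/n)^{1-1/r}\bigr)^{r\ell}.
\]
Since $1-1/r\ge1/2$, the three terms in the definition of $\mu_\ell$ give
\[
\frac m{n\ell}\Bigl(\frac\ell n\Bigr)^{1-1/r}=\delta^2\ell^{-1/r},\qquad
\frac{m^{1/4}}{\sqrt\ell}\Bigl(\frac\ell n\Bigr)^{1-1/r}\le\Bigl(\frac m{n^2}\Bigr)^{1/4}\le\sqrt\delta,\qquad
\Bigl(\frac\ell n\Bigr)^{1-1/r}\le\sqrt\beta .
\]
Each is at most $\sqrt\beta=1/(10K_2)$. Thus $\Delta_\ell\le10^{-r\ell}\le100^{-\ell}$, and these degrees contribute at most $1/99$ in total.

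\emph{Step 3: degrees $\ell>\beta n$.} Since $|\chi_\ell|\le D_\ell$ and $r\ge2$, the right side of \eqref{eq:level} is at most $D_\ell^{-1}\max_j\E\,\chi_\ell(A_j^\top A'_j)^2$. Choose an even $q\in[\delta n,2\delta n]$. Then $m/q\le\delta n$ and
\[
\binom{\ell+q}q\le\bigl(e(1+\ell/q)\bigr)^q\le\bigl((e/\delta)(1+\ell/n)\bigr)^{2\delta n}.
\]
By Lemma~\ref{lem:high}, \eqref{eq:dim} and \eqref{eq:delta},
\[
\Delta_\ell\le e^{2\delta n}(e/\delta)^{4\delta n}(1+\ell/n)^{4\delta n+2-n}\le(1+\ell/n)^{n/4+4\delta n+2-n}\le(1+\ell/n)^{-n/2}.
\]
Comparison with an integral bounds the sum over $\ell>\beta n$ by $O((1+\beta)^{-n/2})$. Increasing $n_0$, we obtain $\sum_{\ell\ge1}\Delta_\ell\le1/64$.

\emph{Step 4: total variation.} For almost every $B$, the harmonic coefficients of $\nu_B$ are square summable. Polynomials are dense among continuous functions on the sphere, so $\nu_B$ has a density $g_B\in L^2$ with these coefficients. By Parseval's identity, $\E_B\int(g_B-1)^2\le1/64$. Hence $\E_B\,\frac12\int|g_B-1|\le1/16$.
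\end{proof}

\subsection{Proof of ``Following a rotation chain'' (Theorem~\ref{thm:chain})}

For $r=1$, let $A_1$ be a diagonal matrix of signs and $u=w=e_i$. Bob must output the $i$-th sign. This is the index problem, which needs $\Omega(n)$ bits \citep{knr}.

Let $r\ge2$, and take $m$ as in Lemma~\ref{lem:mix}. Suppose a protocol has at most $2^m$ messages. Draw $A_1,\dots,A_r,B_0,\dots,B_{r-1}$ independently from Haar measure, together with an independent uniform sign $\sigma$. Put $u=B_0e_1$ and $w=\sigma y$, with $y$ as in Lemma~\ref{lem:mix}. We may reveal $B_0$ to Bob. By averaging, we may fix the coins so that the success probability on this input is at least $2/3$.

The message is now a function of $(A_1,\dots,A_r)$. Messages of probability less than $e^{-m}$ have total probability at most $(2/e)^m$, which is at most $1/16$ if $n_0$ is large.

Condition on any other message. Each $A_j$ is then $m$-dense, and the tuple remains independent of $B$ and $\sigma$. Given $B$, Bob has one sample from either $\nu_B$ or its reflection through the origin, with equal prior probabilities. The uniform law is invariant under this reflection. So the total variation distance between the two candidates is at most twice the distance from $\nu_B$ to uniform. By Lemma~\ref{lem:mix}, Bob succeeds with probability at most $\frac12+\frac1{16}$.

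The overall success probability is at most $\frac12+\frac1{16}+\frac1{16}<\frac23$, a contradiction. Therefore the message needs more than $\delta^2n^{2-1/r}$ bits. \qed

\section{Approximation and sketching}

\subsection{Proof of ``An extremal tridiagonal matrix'' (Lemma~\ref{lem:tri})}\label{app:tri}

Let $P$ be a best approximation of degree at most $N-2$. Theorem~\ref{thm:alt} gives points $\lambda_1<\dots<\lambda_N$ in $\Sigma$ and a sign $\tau$ with
\[
f(\lambda_i)-P(\lambda_i)=\tau(-1)^iE_{N-2}.
\]
Let $\theta_i>0$ be proportional to $\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$, with $\sum_i\theta_i=1$. For a polynomial $Q$ of degree at most $N-2$, the coefficient of $\lambda^{N-1}$ in its Lagrange interpolant vanishes. This says that $\sum_i(-1)^i\theta_iQ(\lambda_i)=0$.

Put $D=\diag(\lambda_1,\dots,\lambda_N)$, and define unit vectors by $y_i=\sqrt{\theta_i}$ and $y'_i=(-1)^i\sqrt{\theta_i}$. Then
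\[
y'^\top D^jy=0\quad(0\le j\le N-2),\qquad y'^\top f(D)y=y'^\top(f-P)(D)\,y=\tau E_{N-2}.
\]
The $\lambda_i$ are distinct and $y$ has no zero entry. So exact Lanczos on $D$, started at $y$, produces an orthonormal basis of $\R^N$. In this basis $D$ becomes a tridiagonal matrix $H$ with nonzero subdiagonal entries. The first basis vector is $y$. The last is orthogonal to $y,Dy,\dots,D^{N-2}y$, so it is $\pm y'$. Hence $|f(H)_{1N}|=E_{N-2}$.

The matrix $H$ is positive semidefinite. Its leading $(N-1)\times(N-1)$ block is positive definite. Otherwise $H$ would have a nonzero null vector with last entry zero, and the tridiagonal recurrence would force all its entries to vanish. The Cholesky factor of $H$ is therefore lower bidiagonal, with its first $N-1$ diagonal entries positive. Its columns give the stated decomposition. \qed

\subsection{Proof of ``Sketching the moments'' (Lemma~\ref{lem:var})}\label{app:var}

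Let $S$ be a CountSketch with $s$ rows, and let $R=S^\top S$. The diagonal entries of $R$ are $1$, and $R_{ab}=\xi(a)\xi(b)\mathbf 1[h(a)=h(b)]$ for $a\ne b$. Thus $\E R=I$. Two off-diagonal entries have expected product $1/s$ if they involve the same pair of indices, and $0$ otherwise. For positive semidefinite $X$ it follows that
\begin{equation}\label{eq:cs}
\E[RXR]=X+\frac1s\bigl(\tr(X)I+X-2\diag(X)\bigr)\preceq X+\frac2s\tr(X)\,I .
\end{equation}

Put $R_j=S_j^\top S_j$. Since $Y_j=S_{j-1}GS_j^\top$, we have $Z_d=x^\top R_dGR_{d-1}\cdots GR_0x$. Independence gives $\E Z_d=x^\top G^dx$.

For the second moment, start from $xx^\top$ and apply \eqref{eq:cs} to $R_0,\dots,R_d$ in turn. This is valid because $X\mapsto GXG$ and $X\mapsto X+\frac2s\tr(X)I$ preserve the semidefinite order. Expand the resulting bound according to the set $\mathcal J\subseteq\{0,\dots,d\}$ of steps at which the trace term is chosen. The empty set contributes $(x^\top G^dx)^2\le\Lambda^{2d}$. A set $\mathcal J=\{j_1<\dots<j_q\}$ contributes
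\[
\Bigl(\prod_{j\in\mathcal J}\frac2{s_j}\Bigr)\,\norm{G^{j_1}x}_2^2\ \norm{G^{d-j_q}x}_2^2\ \prod_{i=1}^{q-1}\tr G^{2(j_{i+1}-j_i)}
\ \le\ 2^q\Lambda^{2d}\cdot\frac1k\prod_{j\in\mathcal J}\frac k{s_j},
\]
because $G$ has rank at most $k$. The ratio $k/s_j$ is at most $1$ for even $j$ and at most $k^{1/r}$ for odd $j$. There are at most $r$ odd indices, so the contribution is at most $2^q\Lambda^{2d}$. Summing over $\mathcal J$ gives $\E Z_d^2\le3^{d+1}\Lambda^{2d}$. \qed

\end{document}
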